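# Transporting difference-in-differences effects that vary with an unmeasured baseline level: sharp rates under serial correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects estimated by difference-in-differences (DID) can be transported to a target population if unmeasured confounders do not modify them on a chosen scale. We ask how far $T$ pre-treatment outcomes, observed in both the study sample and the target, can replace that assumption. We consider bounded outcomes with an additive scalar fixed effect. The treatment effect and the odds of belonging to the target are unknown functions of the fixed effect with Hölder smoothness $s$. The errors are restricted only by a uniform bound $\rho(k)$ on their conditional mean $k$ periods ahead. When $\rho$ decays faster than an explicit power of $k$, we show that the worst-case width of the identified set has order $\{TM(T)\}^{-s}$, where $M(T)$ is the least $m$ with $\rho(\lfloor T/m\rfloor)\ge e^{-m}$. Geometric decay therefore gives $T^{-3s/2}$, against $T^{-2s}$ for unpredictable errors. For slower power laws, two boundary exponents excepted, we also find the exact order, which eventually stops improving with $s$. For $s>1/2$, a doubly robust estimator attains the minimax rate in all these cases and is asymptotically normal when $T$ is large enough. The main tool is a construction in which exponentially small serial dependence makes opposite effects exactly indistinguishable.

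## 1 Introduction

A DID study describes the units that adopted a policy, while the decisions it is meant to inform often concern other units. Renson, Matthay and Rudolph [1] formalized this transportability problem. They showed that the unmeasured confounders which motivate DID will generally be distributed differently in the treated sample and the target. They recovered identification by assuming *U-homogeneity*: the confounders do not modify the effect on the scale of interest. They also stressed that this assumption depends on the scale and is hard to justify, and left its relaxation open.

The confounder that DID removes is a unit's baseline outcome level. Pre-treatment outcomes are repeated noisy measurements of that level, so one might hope to learn from them how it modifies the effect. The obstacle is that DID outcomes are typically serially correlated [2], and a persistent shock resembles a difference in baseline level. How much homogeneity can be given up then depends on both the length of the history and the persistence of the shocks.

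Several literatures bear on this question. Measurement error and proximal methods obtain point identification from conditional independence and completeness conditions [3, 4], including for transportability [5] and panel data [6]. Doubly robust estimators exist for large panels with more general factor structures than ours [7, 8], and [8] allows serial dependence. These papers give sufficient conditions on the length of the history. Jackknife methods remove leading bias terms in stationary dependent panels [9, 10], and identified sets in nonseparable panels are known to shrink with $T$ [11]. The closest sharp results concern *independent* Bernoulli trials, where a mixing distribution is recoverable at resolution $T^{-1}+(T\log n)^{-1/2}$ in suitable ranges of $T$ [12, 13]. Our rates for unpredictable errors are the ones those results suggest. To our knowledge, matching upper and lower bounds under serial dependence have not been obtained.

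This paper provides such bounds. We assume bounded outcomes, an additive scalar baseline level, smooth effect modification and selection by that level, and a bound on the predictability of the errors. We assume no independence, stationarity, completeness or parametric error law. One formula gives the worst-case width of the identified set for every sufficiently fast decay of dependence, and a second covers slower power laws apart from two boundary exponents. Section 2 introduces the data, Section 3 gives the identification results, and Section 4 gives a rate-optimal estimator for smoothness above $1/2$. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

Let $G=1$ denote the treated study sample, $G=0$ the untreated study sample, and $G=*$ the target population. We observe independent samples of $n\ge2$ independent and identically distributed units from each group. Outcomes $Y_1,\dots,Y_T$ are measured before treatment in all groups, and $Y_{T+1}$ is measured after treatment in the study sample only. Unlike [1], we therefore need pre-treatment outcomes in the target. Covariates with finitely many values can be handled by stratification and are omitted.

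Let $Y_t(1)$ and $Y_t(0)$ be potential outcomes, with values in $[0,1]$. The estimand is
$$\psi=\mathbb E_*\{Y_{T+1}(1)-Y_{T+1}(0)\}.$$
Here $\mathbb E_g$ is expectation in group $g$, and $P_n^g$ will denote the corresponding sample average. According to the choice of target, $\psi$ is the population effect in the treated, in the untreated, or overall. We write $\bar Y=T^{-1}\sum_{t\le T}Y_t$.

**Assumption 1** (Consistency and no anticipation). There is no interference, $Y_t=Y_t(0)$ for $t\le T$, and $Y_{T+1}=Y_{T+1}(G)$ for $G\in\{0,1\}$.

### 2.1 Difference-in-differences in the study sample

**Assumption 2** (Parallel trends given the baseline level). There are an unmeasured $U\in[0,1]$ and constants $\lambda$ and $\lambda_{g,t}$, with $\sum_{t\le T}\lambda_{g,t}=0$, such that
$$\mathbb E_g\{Y_t(0)\mid U\}=U+\lambda_{g,t}\quad(t\le T,\ \text{all } g),\qquad \mathbb E_g\{Y_{T+1}(0)\mid U\}=U+\lambda\quad(g=0,1).$$

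This is the fixed effects form of parallel trends, with $U$ the unit's expected pre-treatment average. It is stated conditionally on $U$, which the corresponding assumption in [1] is not. It identifies $\lambda_{g,t}=\mathbb E_g(Y_t-\bar Y)$ and $\lambda=\mathbb E_0(Y_{T+1}-\bar Y)$. The effect in the treated sample is then $\mathbb E_1(Y_{T+1}-\bar Y)-\lambda$.

## 3 Identification of transported treatment effects

### 3.1 Motivating example

Consider a hypothetical extension of the smoke-free housing study in [1]. Let $Y_t$ indicate detectable air nicotine in a building, recorded repeatedly before a smoking ban in New York City and in a national sample. Then $U$ is the building's underlying risk of detection. A ban can plausibly achieve more where that risk is high, contrary to additive $U$-homogeneity. Readings are serially correlated because, for example, a resident who smokes stays for several periods.

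### 3.2 Naïve approach

Suppose $U$ is uniform in the treated sample and has density $2u$ in the target. Suppose outcomes are independent Bernoulli$(U)$ and treatment halves the risk. The sample effect is $-1/4$, whereas $\psi=-1/3$. Standardizing the true history-specific effects to the target gives $-1/3+1/\{6(T+2)\}$. The remaining bias is regression to the mean [14].

With independent errors this bias can be corrected, because a product of $k$ distinct outcomes is unbiased for $U^k$ (compare [15]). Serial correlation invalidates that correction. If dependence is unrestricted, every period may repeat the first, and a long history is no better than a single reading.

### 3.3 Identification via restrictions on serial dependence

**Assumption 3** (Latent exchangeability of effects). For some function $\tau$, $\mathbb E_g\{Y_{T+1}(1)-Y_{T+1}(0)\mid U\}=\tau(U)$ for $g\in\{1,*\}$.

Additive $U$-homogeneity is the case of constant $\tau$. A constant conditional risk ratio or odds ratio gives other choices of $\tau$, and we need not know which scale, if any, is homogeneous.

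Let $\mu$ and $\nu$ be the laws of $U$ in groups $1$ and $*$. For $s>0$ and $j=\lceil s\rceil-1$, the Hölder norm of $f$ is the largest of $\|f\|_\infty,\dots,\|f^{(j)}\|_\infty$ and the $(s-j)$-Hölder constant of $f^{(j)}$. Fix $L\ge2$.

**Assumption 4** (Latent positivity and smoothness). The density $r=d\nu/d\mu$ exists, and $\tau$ and $r$ have versions on $[0,1]$ with Hölder norm at most $L$.

The law $\mu$ is unrestricted. Next let $\varepsilon_t=Y_t-\mathbb E(Y_t\mid U,G)$ and $\mathcal H_t=\sigma(G,U,Y_1,\dots,Y_t)$. A *profile* is a nonincreasing function $\rho:\{0,1,\dots\}\to[0,1]$ with $\rho(0)=1$.

**Assumption 5** (Fading shocks). $|\mathbb E(\varepsilon_{t+k}\mid\mathcal H_t)|\le\rho(k)$ almost surely, for all $t\ge0$ and $k\ge1$ such that $Y_{t+k}$ is observed.

This is a uniform version of the mixingale condition [16]. Like parallel trends, it restricts only conditional means. Bounded autoregressive errors with coefficient $\varrho$ and unpredictable innovations satisfy it with $\rho(k)=|\varrho|^k$. Table 1 interprets the assumptions.

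| Assumption | Meaning in the example |
|---|---|
| 1 | The ban affects only buildings subject to it, and only once it starts |
| 2 | Without the ban, risk changes equally in high- and low-risk buildings, with the same pre-post change in both study groups |
| 3 | Treated and target buildings with equal baseline risk have equal average effects |
| 4 | Target risks occur in the treated sample, and effects and selection vary smoothly with risk |
| 5 | Given baseline risk, old readings say little about the mean of later ones |

*Table 1: The assumptions in the housing example.*

Put $\varphi(u)=u+\lambda+\tau(u)$, a version of $\mathbb E_1(Y_{T+1}\mid U=u)$. Then
$$\psi=\theta-\mathbb E_*\bar Y-\mathbb E_0(Y_{T+1}-\bar Y),\qquad \theta=\int\varphi\,d\nu. \tag{1}$$
Only $\theta$ involves the unmeasured $U$.

Let $\Omega_T$ be the supremum of $|\psi(P)-\psi(P')|$ over pairs of laws that satisfy Assumptions 1–5 and induce the same observed distribution. This is the worst-case width of the identified set. Define
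$$M(T)=\min\{m\ge1:\rho(\lfloor T/m\rfloor)\ge e^{-m}\},\qquad a_s=\max\Big\{\frac{s+1}{2},\ s-\frac12\Big\},$$
and note that $M(T)\le T+1$. We distinguish two regimes.

- *Fast decay:* $\rho(k)\le\kappa k^{-a}$ for all $k\ge1$, for some $\kappa>0$ and $a>a_s$.
- *Slow decay:* $\rho(k)=\kappa k^{-a}$ for all $k\ge1$, with $0<\kappa\le1$, $0<a<a_s$ and $a\neq1/2$.

Write $\bar a=\min(a,1/2)$. Constants $c$ and $C$, and those implied by $\asymp$, depend only on $s,L,\kappa,a$.

**Theorem 1** (Transportability under fast decay). *Under Assumptions 1–5, for every $s>0$ and every profile, $\Omega_T\ge c_s\{TM(T)\}^{-s}$ with $c_s>0$ depending only on $s$. Under fast decay,*
$$\Omega_T\asymp\{TM(T)\}^{-s}.$$

**Theorem 2** (Transportability under slow decay). *Under Assumptions 1–5 with $s>0$ and slow decay,*
$$\Omega_T\asymp T^{-2s(a+\bar a)/(2a_s+1)}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendices B and C. Table 2 lists the main cases.

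| Profile $\rho(k)$ | Order of $\Omega_T$ |
|---|---|
| Zero beyond a fixed lag | $T^{-2s}$ |
| $\varrho^k$, $0<\varrho<1$ | $T^{-3s/2}$ |
| $\exp(-k^\beta)$, $\beta>0$ | $T^{-s(1+2\beta)/(1+\beta)}$ |
| $k^{-a}$, $a>a_s$ | $(T\log T)^{-s}$ |
| $k^{-a}$, $1/2<a<a_s$ | $T^{-s(2a+1)/(2a_s+1)}$ |
| $k^{-a}$, $0<a<1/2$ | $T^{-4sa/(2a_s+1)}$ |

*Table 2: Worst-case width of the identified set.*

Two consequences stand out. First, allowing geometric dependence changes the exponent, however small $\varrho$ is. Second, under power-law dependence smoothness eventually stops helping. For $s\ge2$ and $1/2<a<s-1/2$, the width has order $T^{-a-1/2}$ whatever the value of $s$.

A heuristic explains Theorem 1. The history locates $U$ within a window of width $\sqrt{m/T}$, except with probability about $e^{-m}$. Products of $m$ separated block averages estimate polynomials of degree $m$, which resolve details of size $(Tm)^{-1/2}$ in that window. These products amplify errors exponentially in $m$, so they are usable only while $\rho(T/m)$ is below about $e^{-m}$. Finally, the error in $\psi$ is the product of the unresolved parts of $\tau$ and $r$. The harder part of the theorem is that no other use of the data does better.

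## 4 Estimators

### 4.1 Corrected averages

Choose integers $m,D\ge1$ and put $b=\lfloor T/(4m+2)\rfloor$. Let $I_0$ be the first $\lfloor T/2\rfloor$ periods. Follow it with blocks $I_1,\dots,I_m$ of length $b$, each preceded by a gap of length $b$. At least $b$ pre-treatment periods remain after $I_m$.

For a unit in group $g$, let $Z_l$ be the average of $Y_t-\lambda_{g,t}$ over $I_l$. For smooth $f$, define
$$f^\sharp=\sum_{k=0}^m\frac{f^{(k)}(Z_0)}{k!}\prod_{l=1}^k(Z_l-Z_0). \tag{2}$$
This is a Taylor expansion of $f(U)$ in which each factor $U-Z_0$ is estimated from a different block. It adapts a device used with independent samples [17], and combining such corrections with approximation theory goes back to [18].

Replacing $\lambda_{g,t}$ by $P_n^g(Y_t-\bar Y)$ in (2), set
$$\hat\mu(f)=P_n^1f^\sharp,\qquad \hat\mu_Y(f)=P_n^1(Y_{T+1}f^\sharp),\qquad \hat\nu(f)=P_n^*f^\sharp.$$
These estimate $\mu(f)=\int f\,d\mu$, $\mu_Y(f)=\mu(\varphi f)$ and $\nu(f)$.

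### 4.2 Doubly robust estimator

Let $\mathcal T_D$ be the real $2\pi$-periodic trigonometric polynomials of degree at most $D$ whose Hölder norm is at most a sufficiently large constant. We fit both nuisance functions by least squares, using the criterion of [19] for $r$:
$$\hat\varphi\in\arg\min_{f\in\mathcal T_D}\{\hat\mu(f^2)-2\hat\mu_Y(f)\},\qquad \hat r\in\arg\min_{f\in\mathcal T_D}\{\hat\mu(f^2)-2\hat\nu(f)\}. \tag{3}$$
As in [1], we combine the g-computation and weighting estimators:
$$\hat\theta=\hat\nu(\hat\varphi)+\hat\mu_Y(\hat r)-\hat\mu(\hat\varphi\hat r). \tag{4}$$
Let $\hat\psi$ be $\hat\theta-P_n^*\bar Y-P_n^0(Y_{T+1}-\bar Y)$, truncated to $[-2,2]$. The tuning is as follows.

- Under fast decay, $m=\lfloor\min\{M(T),\log n\}/16\rfloor$ and $D=\lfloor c_0m\sqrt b\rfloor$, for a sufficiently small constant $c_0$.
- Under slow decay, $m$ is a sufficiently large constant and $D=\lfloor T^{(a+\bar a)/(2a_s+1)}\rfloor$.

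If $m$, $b$ or $D$ is zero, which happens only when $n$ or $T$ is bounded, set $\hat\psi=0$.

**Theorem 3** (Optimal estimation). *Suppose Assumptions 1–5 hold with $s>1/2$ and either fast or slow decay.*

*(i) The minimax risk satisfies*
$$\inf_{\tilde\psi}\sup_P\mathbb E|\tilde\psi-\psi|\asymp n^{-1/2}+(T\log n)^{-s}+\Omega_T,$$
*and $\hat\psi$ attains this order.*

*(ii) If $n\to\infty$ and $(T\log n)^{-s}+\Omega_T=o(n^{-1/2})$, then along any sequence of laws in the model,*
$$\hat\psi-\psi=P_n^1\{r(U)\varepsilon_{T+1}\}+P_n^*\{\tau(U)-\psi\}-P_n^0\varepsilon_{T+1}+o_P(n^{-1/2}).$$
*Let $\hat V$ be the sum of the sample variances of $\hat r(\bar Y)\{Y_{T+1}-\hat\varphi(\bar Y)\}$ in group $1$, $\hat\varphi(\bar Y)-\bar Y$ in group $*$, and $Y_{T+1}-\bar Y$ in group $0$. If the summands in the expansion have total variance bounded away from zero, then $(n/\hat V)^{1/2}(\hat\psi-\psi)\to N(0,1)$ in distribution.*

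The proof is in Appendix D. The expansion is that of the doubly robust estimator that observes $U$ and knows $\varphi$ and $r$.

Under fast decay, root-$n$ estimation is possible exactly when $T$ is at least of order $n^{1/(2s)}/\log n$. Rapidly fading dependence therefore widens the identified set without raising this threshold. Under slow decay the threshold rises to $n^{(2a_s+1)/\{4s(a+\bar a)\}}$.

## 5 Discussion

Pre-treatment histories can substitute for homogeneity in the baseline level, to a degree set by the smoothness of the problem and the persistence of shocks. When transport is a goal, the results support collecting outcome histories in the target population.

Several limitations remain. The baseline level is scalar, and other effect modifiers must respect Assumption 3. The width $\Omega_T$ is a worst case, so particular distributions may identify more. The slow regime covers exact power laws only, and we have not determined the order at $a=1/2$ or $a=a_s$. Further assumptions, such as stationarity or a known autoregressive form, may improve the rates. Finally, the tuning uses $s$, $L$ and $\rho$, and its constants were chosen for the proofs. We have not studied the estimator's finite-sample performance.

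## Appendix A: Upper bounds in Theorems 1 and 2

Since $|\psi|\le1$, we may assume that $n$ and $T$ exceed any fixed constant. Let $\mathcal T'$ be the trigonometric polynomials of degree at most $2D$ with Hölder norm at most a constant, chosen so that $\mathcal T'$ contains $\mathcal T_D$ and all products of two of its members.

We use two standard facts [20]. By periodic extension and Jackson's theorem, applied through de la Vallée Poussin means, $\mathcal T_D$ contains functions within $CD^{-s}$ of $\varphi$ and of $r$ uniformly on $[0,1]$. By Bernstein's inequality in its Hölder form,
$$\|f^{(k)}\|_\infty\le C(2D)^{(k-s)_+}\qquad(f\in\mathcal T',\ k\ge0). \tag{A.1}$$

### A.1 Block averages

**Lemma 1.** *In either regime, the average of $\varepsilon_t$ over $N$ consecutive periods after $t_0$ has conditional $L^q$ norm given $\mathcal H_{t_0}$ at most $C\sqrt q\,N^{-\bar a}$, for all $q\ge2$.*

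*Proof.* By iterated expectations we may assume that the periods directly follow $t_0$. Relabel them $1,\dots,N$, and let $E_j$ denote expectation given the history through $\max(j,0)$. Then
$$\varepsilon_t=E_0\varepsilon_t+\sum_{i\ge0}\zeta_{t,i},\qquad \zeta_{t,i}=E_{t-2^i+1}\varepsilon_t-E_{t-2^{i+1}+1}\varepsilon_t.$$
The term $\zeta_{t,i}$ vanishes if $2^i>t$, and otherwise is at most $2\rho(2^i-1)\le C2^{-ia}$ in absolute value. For fixed $i$, these terms are martingale differences along each residue class of $t$ modulo $2^i$. The Azuma–Hoeffding and Minkowski inequalities give
$$\Big\|\sum_t\zeta_{t,i}\Big\|_q\le C\sqrt q\,2^i(N/2^i)^{1/2}2^{-ia}.$$
Since $a\ne1/2$, the sum over $2^i\le N$ is at most $C\sqrt qN^{1-\bar a}$. Also $\sum_t|E_0\varepsilon_t|\le\sum_{t\le N}\rho(t)\le CN^{1-\bar a}$. ∎

Put $\sigma=b^{-\bar a}$, $e_l=Z_l-U$ and $\xi_l=Z_l-Z_0=e_l-e_0$. For $l\ge1$, Lemma 1 bounds the conditional second moment of $e_l$ given earlier blocks by $C\sigma^2$. It also gives $\|e_0\|_q\le C\sigma$ for $q\le2m+2$, because either $m$ is constant or $\sigma^2\ge m/T$. Conditioning successively, starting from the last block, we obtain
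$$\Big\||e_0|^i\prod_{l=1}^k(|\xi_l|+\sigma)\Big\|_2\le(C\sigma)^{i+k}\qquad(k\le m,\ i+k\le m+1). \tag{A.2}$$

### A.2 Bias of the corrected averages

**Lemma 2.** *Let $V=1$, or let $V=Y_{T+1}$ in group $1$. With the true time effects in (2), every $f\in\mathcal T'$ satisfies*
$$|\mathbb E_g[V\{f^\sharp-f(U)\}]|\le B:=C\rho(b)\,\sigma D^{(2-s)_+}e^{CD\sigma}+C\Big(\frac{CD\sigma}{m+1}\Big)^{m+1}.$$

*Proof.* By (A.1) and (A.2), $\mathbb E_g|f^\sharp-f(U)|\le C\sigma D^{(2-s)_+}e^{CD\sigma}$. The difference $f^\sharp-f(U)$ is $\mathcal H_{T-b}$-measurable. Replacing $V$ by $v(U)=\mathbb E_g(V\mid U)\in[0,1]$ therefore costs at most $\rho(b)$ times this bound.

Next substitute into (2) the identity
$$\prod_{l\le k}\xi_l=(-e_0)^k+\sum_{l\le k}(-e_0)^{k-l}\,e_l\prod_{i<l}\xi_i.$$
The terms $(-e_0)^k$ form the Taylor polynomial for $f(U)$ at $Z_0$. Its expected remainder is at most $\|f^{(m+1)}\|_\infty(C\sigma)^{m+1}/(m+1)!$, which gives the second term of $B$.

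In each other term, $e_l$ has conditional mean at most $\rho(b)$ in absolute value given the earlier blocks. The contribution of order $k\ge2$ is thus at most $\|f^{(k)}\|_\infty k\rho(b)(C\sigma)^{k-1}/k!$. For $k=1$ we also use $\mathbb E_g(e_1\mid U)=0$:
$$|\mathbb E_g\{v(U)f'(Z_0)e_1\}|=|\mathbb E_g[v(U)\{f'(Z_0)-f'(U)\}e_1]|\le C\|f''\|_\infty\,\sigma\rho(b).$$
Summing with (A.1) proves the lemma. ∎

We now check that the tuning gives
$$B\le C(D^{-2s}+n^{-1}), \tag{A.3}$$
including when $n=\infty$. Note that $(2-s)_++2s=2a_s+1$ and $D\le T$.

*Fast decay.* Write $M=M(T)$. Either $M>\sqrt T$ or $e^{-M}\le\kappa\lfloor T/M\rfloor^{-a}\le CT^{-1/4}$. Hence $M\ge(\log T)/5$ for large $T$. Since $D\sigma\le c_0m$, the second term of $B$ is at most $C(Cc_0)^{m+1}$. For small $c_0$ this is at most $C(T^{-2s}+n^{-1})$.

Since $4m+2\le M-1$, minimality of $M$ gives $\rho(b)\le e^{1-M}$. Interpolating with $\rho(b)\le\kappa b^{-a}$ gives $\rho(b)\le Cb^{-a_s}e^{-\epsilon M}$, where $\epsilon=1-a_s/a>0$. The first term of $B$, multiplied by $D^{2s}$, is then at most $Cm^{2a_s+1}e^{Cc_0m-\epsilon M}$. This is bounded for small $c_0$.

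*Slow decay.* Here $\rho(b)\sigma\asymp T^{-a-\bar a}\asymp D^{-2a_s-1}$. Also $D\sigma\le CT^{-\epsilon}$ for some $\epsilon>0$, because $(a+\bar a)/(2a_s+1)<\bar a$. The first term of $B$ is therefore at most $CD^{-2s}$, and so is the second for a large constant $m$.

### A.3 Double robustness

**Lemma 3.** *Suppose the three functionals used in (3) and (4) differ from $\mu,\mu_Y,\nu$ by at most $\Xi$ on $\mathcal T'$. Then $\|\hat\varphi-\varphi\|_\mu^2$, $\|\hat r-r\|_\mu^2$ and $|\hat\theta-\theta|$ are at most $C(\Xi+D^{-2s})$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.*

*Proof.* We have $\mu(f^2)-2\mu_Y(f)=\|f-\varphi\|_\mu^2-\|\varphi\|_\mu^2$. Comparing $\hat\varphi$ with a uniform approximant of $\varphi$ gives $\|\hat\varphi-\varphi\|^2_\mu\le CD^{-2s}+6\Xi$. The same argument applies to $\hat r$. Finally,
$$\nu(f)+\mu_Y(f')-\mu(ff')-\theta=-\mu\{(f-\varphi)(f'-r)\} \tag{A.4}$$
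for any two bounded functions $f,f'$. The Cauchy–Schwarz inequality completes the proof. ∎

Apply Lemma 3 with $n=\infty$ to the functionals $\mathbb E_1f^\sharp$, $\mathbb E_1(Y_{T+1}f^\sharp)$ and $\mathbb E_*f^\sharp$. They depend only on the observed distribution. By (1) and (A.3), $\Omega_T\le CD^{-2s}$. Under fast decay $D\asymp\sqrt{TM(T)}$, so both upper bounds follow. ∎

## Appendix B: Lower bound in Theorem 1

### B.1 Reduction to hiding a parity

Suppose $U$ lies in the lattice $(1/2+d\mathbb Z)\cap[1/4,3/4]$, with $d\le1$. The function $h(u)=\cos\{\pi(u-1/2)/d\}$ equals $\pm1$ on this lattice. Say that a law $Q$ of $(U,Y_1,\dots,Y_T)$ *hides spacing $d$* if $\mathbb E_Q(Y_t\mid U)=U$, Assumption 5 holds, and
$$\mathbb E_Q\{h(U)\mid Y_1,\dots,Y_T\}=0. \tag{B.1}$$

Given such a law, use it in group $1$. Put $\alpha=c_1d^s$, $\tau_\pm=\pm\alpha h$ and $r=1+\alpha h$. By (B.1), $r$ is a density with respect to $\mu$, and Assumption 4 holds for small $c_1$ depending only on $s$. Draw $Y_{T+1}(1)$ as Bernoulli$\{U+\tau_\pm(U)\}$ given the past. Draw all remaining outcomes as independent Bernoulli$(U)$, with $U=1/2$ in group $0$.

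By (B.1), the two signs give the same observed distribution. Their target effects are $\pm\alpha^2$. Hence
$$\Omega_T\ge2c_1^2d^{2s}. \tag{B.2}$$

Independent Bernoulli$(U)$ outcomes hide $d=1/\{4(T+1)\}$. To see this, take $U=1/2+kd$ with $k$ distributed as Binomial$(T+1,1/2)$. Then (B.1) says that a difference of order $T+1$ annihilates a polynomial of degree $T$. The next result shows that a little dependence hides much larger spacings.

**Proposition 1.** *There are absolute constants $c>0$ and $m_0,b_0\ge3$ with the following property. Divide $N=mb$ periods into $m\ge m_0$ consecutive blocks of length $b\ge b_0$, and put $d=c/(m\sqrt b)$. There is a law $Q$ of a lattice-valued $U$ and binary $Y_1,\dots,Y_N$ such that (B.1) holds with $T=N$ and*
$$|\mathbb E_Q(Y_t-U\mid\mathcal H_{t'})|\le e^{-m}\qquad(0\le t'<t\le N).$$
*This conditional mean is zero whenever $t'$ precedes the block containing $t$.*

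To deduce Theorem 1, take $m=\max\{M(T),m_0\}$ and $b=\lfloor T/m\rfloor+1$. Then $\rho(k)\ge e^{-m}$ for all $k<b$. If $b\ge b_0$, the first $T$ periods of $Q$ hide a spacing of order $\{TM(T)\}^{-1/2}$. If $b<b_0$, then $M(T)$ is of order $T$ and the independent construction suffices. In both cases (B.2) gives the result.

It remains to prove the proposition. We show that any statistic correlated with $h(U)$ must have a mean that is large or sensitive to dependence within blocks, and then apply duality. Below, $C,C_1,C_2,R$ are absolute constants that do not depend on $c$. We choose $c$ afterwards, with $1/c$ an integer, and choose $m_0,b_0$ last.

### B.2 Polynomials under the posterior

Let $P$ give each lattice point $u$ mass proportional to $\exp\{-8N(u-1/2)^2\}$, with independent Bernoulli$(U)$ outcomes. Expectations are under $P$ unless marked otherwise. Let $X_l$ be the sum of block $l$. Put $\sigma=b^{-1/2}$, so that $N\sigma^2=m$ and $d=c\sigma/m$.

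For a possibly empty history $x=(x_1,\dots,x_l)$, let $w_x(u)=P(U=u,X_{\le l}=x)$. It extends analytically to
$$w_x(z)\propto e^{-8N(z-1/2)^2}z^i(1-z)^{i'},\qquad i+i'\le N.$$
The second derivative of $\log w_x$ is at most $-16N$ on $(0,1)$. Its modulus is at most $CN$ when $1/8\le\operatorname{Re}z\le7/8$ and $|\operatorname{Im}z|\le1/8$. The first derivative is positive at $3/8$ and negative at $5/8$, so the maximizer $u_x$ on $(0,1)$ lies between these points.

Appending a block sum $j$ changes the first derivative at $u_x$ by $(j-bu_x)/\{u_x(1-u_x)\}$. Therefore
$$|u_{(x,j)}-u_x|\le|j-bu_x|/N. \tag{B.3}$$
Write $\|p\|_x=\sum_uw_x(u)|p(u)|$, with the sum over the lattice.

**Lemma 4.** *For every history $x$ and polynomial $p$ of degree at most $m$,*
$$\sum_{|u-u_x|>R\sigma}w_x(u)|p(u)|\le e^{-m}\|p\|_x, \tag{B.4}$$
$$\Big|\sum_uh(u)w_x(u)p(u)\Big|\le e^{(C_1+2)m-m/c}\|p\|_x. \tag{B.5}$$

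*Proof.* Choose $m+1$ lattice points $u_i$ with spacing $\sigma/m$, all within $\sigma$ of $u_x$. Let $1/8\le\operatorname{Re}z\le7/8$ and $|\operatorname{Im}z|\le\sigma$, and put $y=|\operatorname{Re}z-u_x|/\sigma$. Lagrange interpolation gives
$$|p(z)|\le\{2e(y+2)\}^m\max_i|p(u_i)|.$$
The bounds on $(\log w_x)''$ give $|w_x(z)|\le w_x(u_x)e^{Cm-8my^2}$ and $w_x(u_x)\le e^{Cm}w_x(u_i)$. Hence
$$|w_x(z)p(z)|\le e^{C_1m-2my^2}\|p\|_x. \tag{B.6}$$
The lattice sum of $e^{-my^2}$ is at most $1+2m/c$, which is at most $e^m$ for $m\ge m_0$. This proves (B.4) with $R^2=C_1+2$.

By the residue theorem, the sum in (B.5) equals
$$\frac1{2\mathrm id}\oint\frac{w_x(z)p(z)}{\sin\{\pi(z-1/2)/d\}}\,dz.$$
The contour is the rectangle with horizontal sides $\operatorname{Im}z=\pm\sigma$ and vertical sides half a spacing beyond the extreme lattice points. On the horizontal sides, the sine has modulus at least $\sinh(\pi m/c)\ge e^{m/c}$. On the vertical sides its modulus is at least $1$, and $y\ge1/(10\sigma)$. By (B.6), the expression has modulus at most
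$$C(m/c)\,e^{C_1m}\big(e^{-m/c}+e^{-mb/50}\big)\|p\|_x.$$
This gives (B.5) for $b\ge50/c$ and $m\ge m_0$. ∎

### B.3 Affine approximation in one block

Let $\mathcal A_l$ be the functions of $(U,X_{\le l})$ that are affine in $X_l$, with coefficients depending arbitrarily on $(U,X_{<l})$. Put $\mathcal A_0=\{0\}$.

Let $J(u)=\{j\in\mathbb Z:|j-bu|\le\sqrt b\}$. Given $X_{<l}=x$, let $\Pi_l$ replace a function of $X_l$ by its unweighted least squares affine fit on $J(u_x)$. This operator fixes $\mathcal A_l$. It does not depend on $U$, so it preserves polynomial dependence on $U$.

**Lemma 5.** *Let $p(U,X_{\le l})$ be a polynomial of degree at most $m$ in $U$, and let $q=p-\Pi_lp$. Then $\mathbb E|q|\le C_2\mathbb E|p-A|$ for every $A\in\mathcal A_l$.*

*Proof.* Fix $X_{<l}=x$ and $U=u$, and let $E_u$ be expectation over $X_l\sim$ Binomial$(b,u)$. Suppose $|u'-u|\le2R\sigma$. For affine $F$ and arbitrary $f$,
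$$E_u|F|\le C\operatorname*{avg}_{J(u')}|F|,\qquad \operatorname*{avg}_{J(u')}|f|\le CE_u\big(|f|1_{J(u')}\big).$$
The first bound holds because $|F(j)|\le C(1+|j-bu'|/\sqrt b)\operatorname{avg}_{J(u')}|F|$. The second holds because, by Stirling's formula, each point of $J(u')$ has probability at least $1/(C\sqrt b)$. Also, $\Pi_l$ increases the average absolute value on $J(u_x)$ by at most a constant factor, since the orthonormal affine basis is bounded there.

Write $q=(p-A)+F$, where $F=\Pi_l(A-p)$ is affine. If $|u-u_x|\le2R\sigma$, taking $u'=u_x$ gives $E_u|F|\le CE_u|p-A|$. Otherwise, taking $u'=u$ gives
$$E_u|F|\le CE_u|p-A|+CE_u\big(|q|1_{J(u)}\big).$$
In this second case, (B.3) shows that every $j\in J(u)$ satisfies
$$|u_{(x,j)}-u_x|\le(|u-u_x|+\sigma)/m\le|u-u_x|/2.$$
Thus $|u-u_{(x,j)}|>R\sigma$. Now average over $(u,x)$ and apply (B.4) to $q$ at each history $(x,j)$. We obtain
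$$\mathbb E|q|\le C\,\mathbb E|p-A|+Ce^{-m}\,\mathbb E|q|.$$
For $m\ge m_0$ the last term can be absorbed into the left side. ∎

### B.4 Proof of Proposition 1

Let $g$ be any function of $X_{\le m}$, and put
$$g_l=\mathbb E(g\mid U,X_{\le l}),\qquad \Delta_l=\inf_{A\in\mathcal A_l}\mathbb E|g_l-A|.$$
Starting from $p_m=g$, define for $l=m,\dots,1$
$$q_l=p_l-\Pi_lp_l,\qquad p_{l-1}=\mathbb E(\Pi_lp_l\mid U,X_{<l}),$$
and set $q_0=p_0$. The conditional expectation substitutes $bU$ for $X_l$ in an affine function. So $p_l$ and $q_l$ are polynomials in $U$ of degree at most $m-l$. By backward induction,
$$g_l=p_l+\sum_{i>l}\mathbb E(q_i\mid U,X_{\le l}).$$

Taking $C_2\ge1$, Lemma 5 gives $\mathbb E|q_l|\le C_2(\Delta_l+\sum_{i>l}\mathbb E|q_i|)$ for $l\ge1$. For $l=0$ the same bound follows from the triangle inequality. Iterating,
$$\sum_l\mathbb E|q_l|\le(1+C_2)^{m+1}\sum_l\Delta_l.$$
Moreover $\mathbb E\{h(U)g\}=\mathbb E\{h(U)g_0\}=\sum_l\mathbb E\{h(U)q_l\}$. Applying (B.5) at each history yields
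$$|\mathbb E\{h(U)g\}|\le\delta\sum_{l=0}^m\Delta_l,\qquad \delta=(1+C_2)^{m+1}e^{(C_1+2)m-m/c}. \tag{B.7}$$
Choose $c$ so that $2(m+1)\delta\le e^{-m}$ for all $m\ge1$.

Regard $\mathbb E\{h(U)g\}$ as a linear functional of $(g_0,\dots,g_m)$. By (B.7) and the Hahn–Banach theorem, it extends to all tuples $(F_l(U,X_{\le l}))_{l=0}^m$, with the extension bounded by $\delta\sum_l\inf_{A\in\mathcal A_l}\mathbb E|F_l-A|$. Write the extension as $\sum_l\mathbb E(\eta_lF_l)$, where $\eta_l$ is a function of $(U,X_{\le l})$. The bound implies that $|\eta_l|\le\delta$ and that $\eta_l$ is orthogonal to $\mathcal A_l$. By construction,
$$\mathbb E\{h(U)g\}=\mathbb E\Big(g\sum_l\eta_l\Big)\qquad\text{for all }g. \tag{B.8}$$

Define $Q$ by
$$dQ/dP\propto\Lambda=1-h(U)\sum_l\eta_l\in[1/2,3/2].$$
Since $h^2=1$ on the lattice, (B.8) gives $\mathbb E_Q\{h(U)\mid X_{\le m}\}=0$. Given the block sums, the outcomes are independent of $U$ under both $P$ and $Q$. This proves (B.1).

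Finally, for $t'<t$,
$$\mathbb E_Q(Y_t-U\mid\mathcal H_{t'})=-\frac{h(U)\sum_l\mathbb E\{\eta_l(Y_t-U)\mid\mathcal H_{t'}\}}{\mathbb E(\Lambda\mid\mathcal H_{t'})},$$
which is at most $2(m+1)\delta\le e^{-m}$ in absolute value.

Suppose that $t$ lies in block $i$ and $t'$ precedes that block. Terms with $l<i$ vanish because $Y_t-U$ has mean zero given earlier blocks. Terms with $l>i$ vanish because $\mathbb E(\eta_l\mid U,X_{<l})=0$. For $l=i$, exchangeability within the block lets us replace $Y_t-U$ by $X_i/b-U$, and the term vanishes by orthogonality to $\mathcal A_i$. In particular, $t'=0$ gives $\mathbb E_Q(Y_t\mid U)=U$. ∎

## Appendix C: Lower bound in Theorem 2

By Appendix B, $\Omega_T$ is bounded below for bounded $T$, so let $T$ be large. Put $v=T^{-a-\bar a}$. Let $K=v^{-1/(s+2)}$ if $s<2$, and $K=1$ otherwise. Then $K=o(T^{\bar a})$ and $vK^{s+2}\le1$, and the claimed order is $vK^{2-s}$.

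Fix a smooth nonzero function $\chi$, supported in $[0.4,0.6]$, with $0\le\chi\le1/2$. For a small constant $c$, put
$$p(u)=\chi(u)(1+\cos Ku),\qquad \tau=cK^{-s-2}p''.$$
Then $\|p^{(j)}\|_\infty\le C_jK^j$ and $\int(p'')^2\asymp K^4$. Hence $\tau$ and $1+cvp''$ satisfy the bounds in Assumption 4, and
$$v\int\tau p''\asymp vK^{2-s}. \tag{C.1}$$

In the study sample, let $U$ be uniform and $Y_t=U$ for $t\le T$. In all groups, let $Y_{T+1}(0)=U$ and $Y_{T+1}(1)=U+\tau(U)$. We construct two target populations with the same distribution of histories.

### C.1 The case $a<1/2$

Put $\eta=\kappa T^{-a}$. In the first target, $U$ is uniform and $Y_t=U+\xi$ for all $t\le T$. Here $\xi=\pm\eta$ with probability $cp(U)$ each, and $\xi=0$ otherwise. Assumption 5 holds because $|\xi|\le\rho(T)$.

In the second target, the baseline level has the law of $U+\xi$ and there are no shocks. The histories have the same law. The density ratio is now
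$$r(u)=1+c\{p(u+\eta)-2p(u)+p(u-\eta)\}.$$
The term in braces is $\eta^2$ times an average of translates of $p''$, so Assumption 4 holds. It also equals $\eta^2\{p''+O(\eta^2K^4)\}$. Since $\eta^2\asymp v$ and $\eta K\to0$, (C.1) shows that the target effects differ by order $vK^{2-s}$.

### C.2 The case $a>1/2$

Let $P_u^N(x)$ be the Binomial$(N,u)$ mass function, extended by zero, and write $\nabla f(x)=f(x)-f(x-1)$. Define
$$\omega(x)=T(T-1)\int p(u)P_u^{T-2}(x)\,du.$$
We have $\partial_uP^N_u=-N\nabla P_u^{N-1}$ and $\int_0^1P_u^N(x)\,du\le1/(N+1)$. Integration by parts therefore gives
$$\nabla^2\omega=\int p''(u)P_u^T\,du,\qquad |\nabla^j\omega|\le CT(K/T)^j\le CT^{1-j/2}\quad(0\le j\le3).$$

Let $\zeta$ be a smooth density supported on $[-1,1]$, and let $u(x)$ be $x/T$ truncated to $[0.05,0.95]$. Put
$$\zeta_u(x)=\sqrt T\,\zeta\big(\sqrt T\{u-u(x)\}\big),\qquad \gamma_u=cv\,\nabla^2(\omega\zeta_u),\qquad \eta_u=\gamma_u/P_u^T.$$
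The function $\gamma_u$ is supported on $\{0,\dots,T\}$. Since it is a second difference and $\int_0^1\zeta_u(x)\,du=1$,
$$\sum_x\gamma_u(x)=\sum_xx\gamma_u(x)=0,\qquad \int_0^1\gamma_u\,du=cv\int p''(u)P_u^T\,du. \tag{C.2}$$

We next bound $\eta_u$. For $0.06\le x/T\le0.94$, the product rule for differences gives $|\gamma_u|\le Ccv\sqrt T$ and $|\nabla\gamma_u|\le Ccv$. Where either is nonzero, $|x-Tu|\le\sqrt T+3$. At such points $P_u^T(x)\ge1/(C\sqrt T)$ and $|P_u^T(x)/P_u^T(x-1)-1|\le C/\sqrt T$. Therefore
$$|\eta_u|\le CcT^{1/2-a},\qquad |\nabla\eta_u|\le CcT^{-a}. \tag{C.3}$$
For $x/T\le0.07$ or $x/T\ge0.93$, Hoeffding's inequality gives $|\gamma_u(x)|\le e^{-0.2T}$. On the support of $\gamma_u$, Stirling's formula gives $P_u^T(x)\ge e^{-0.06T}$. Thus (C.3) holds throughout $\{0,\dots,T\}$.

In the first target, $U$ has density $1+cvp''$ and outcomes are independent Bernoulli$(U)$. In the second, $U$ is uniform, and the conditional law of the outcomes has density $1+\eta_U(\sum_tY_t)$ relative to independent Bernoulli$(U)$ outcomes.

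By (C.2), (C.3) and exchangeability, the second is a probability law with $\mathbb E(Y_t\mid U)=U$, and the two laws of histories coincide. Integrating first over $Y_t$ bounds its conditional bias given $U$ and any earlier history by
$$\frac{\sup|\nabla\eta_u|}{4(1-\sup|\eta_u|)}\le\kappa T^{-a}$$
for small $c$. So Assumption 5 holds. By (C.1), the target effects differ by order $vK^{2-s}$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Upper bound

Choose $\gamma<s$ and $\vartheta\in(0,1)$ with $\gamma-\vartheta>1/2$. Hölder smoothness implies that the Fourier coefficients of $f\in\mathcal T'$ satisfy $\sum_j|f_j|^2(1+|j|)^{2\gamma}\le C$. Thus every linear functional $\mathcal R$ satisfies
$$\sup_{f\in\mathcal T'}|\mathcal R(f)|\le C\Big\{\sum_{|j|\le2D}|\mathcal R(e^{\mathrm ij\cdot})|^2(1+|j|)^{-2\gamma}\Big\}^{1/2}. \tag{D.1}$$
For $V$ as in Lemma 2, this gives $\mathbb E\sup_f|(P_n^g-\mathbb E_g)\{Vf(U)\}|\le Cn^{-1/2}$.

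Now let $f=e^{\mathrm ij\cdot}$ and $x_j=|j|\sigma$. With the true time effects, (A.2) gives $\|f^\sharp-f(U)\|_2\le Cx_je^{Cx_j}$. The centered sample average of $V\{f^\sharp-f(U)\}$ therefore has $L^2$ norm at most $Cn^{-1/2}x_je^{Cx_j}$.

Estimating the time effects changes $Z_l$ by $-P_n^g(e_l-\bar\varepsilon)$, where $\bar\varepsilon=\bar Y-U$. Let $\delta\sigma$ be the largest absolute change over blocks and groups. Lemma 1 gives $\mathbb E\delta^2\le Cm/n$. On the event $\mathcal E=\{\delta\le1/2\}$, changing the factors of (2) one at a time shows that $f^\sharp$ changes by at most $\delta H_j$, where
$$H_j=\sum_{k=0}^m(x_j+2k)\frac{|j|^k}{k!}\prod_{l\le k}(|\xi_l|+\sigma),\qquad \|H_j\|_2\le Cx_je^{Cx_j}.$$

Combine these bounds with Lemma 2, (D.1), the Cauchy–Schwarz inequality and $x\le x^\vartheta e^x$. Using the estimated time effects, we obtain
$$\mathbb E\Big[1_{\mathcal E}\sup_{f\in\mathcal T'}\big|P_n^g[V\{f^\sharp-f(U)\}]\big|\Big]\le B+Cn^{-1/2}\Gamma,\qquad \Gamma=\sqrt m\,\sigma^\vartheta e^{CD\sigma}. \tag{D.2}$$

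Under slow decay, $\Gamma\le CT^{-\bar a\vartheta}$. Under fast decay, $m\le\log n$, $\sigma\le C\sqrt{m/T}$ and $e^{CD\sigma}\le n^{Cc_0}$. For small $c_0$ there are then two cases.

- If $T\ge n^{1/(8s)}$, then $\Gamma\le Cn^{-\epsilon}$ for some $\epsilon>0$.
- If $T<n^{1/(8s)}$, then $n^{-1/2}\Gamma\le Cn^{-1/4}\le CD^{-2s}$.

Also $P(\mathcal E^c)\le Cm/n\le Cn^{-1/2}$. Lemma 3, (A.3), (1) and the truncation of $\hat\psi$ now give $\mathbb E|\hat\psi-\psi|\le C(n^{-1/2}+D^{-2s})$. In both regimes, $D^{-2s}\asymp(T\log n)^{-s}+\Omega_T$.

### D.2 Lower bound

Every estimator has worst-case risk at least $\Omega_T/2$. Le Cam's two-point argument, with $U=1/2$, Bernoulli outcomes and constant effects $\pm1/(8\sqrt n)$, gives the term $n^{-1/2}$.

For the remaining term, put $J=\lceil\log n\rceil+1$. If $J>T$, then $(T\log n)^{-s}\le CT^{-2s}\le C\Omega_T$. Otherwise we use moment matching, as in [13, 18].

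Let $d=1/(64\sqrt{JT})$ and $U=1/2+kd$, with $k$ distributed as Binomial$(J,1/2)$ and independent Bernoulli$(U)$ outcomes. Let $P_u(y)$ be the probability of history $y$ given $U=u$. On a circle of radius $R=\sqrt{J/T}/8$ about any $u\in[1/2,1/2+Jd]$,
$$\sum_y|P_z(y)|=(|z|+|1-z|)^T\le(1+4R^2)^T\le e^{J/16}.$$
A difference of order $J$ is $d^J$ times an average of $J$th derivatives. Cauchy's formula therefore gives
$$\sum_y|\mathbb E\{h(U)P_U(y)\}|\le2^{-J}d^JJ!\,R^{-J}e^{J/16}\le8^{-J}.$$
Since $\mathbb Eh(U)=0$, we may form the two laws of Section B.1. The total variation distance between their full samples is at most $n8^{-J}\le1/8$. Their target effects differ by order $d^{2s}\asymp(T\log n)^{-s}$. Le Cam's argument completes part (i).

### D.3 Asymptotic normality

The hypothesis gives $D^{-2s}=o(n^{-1/2})$, so eventually $T\ge n^{1/(4s)}$. By (D.2), the three estimated functionals equal their empirical versions based on $U$ up to $o_P(n^{-1/2})$, uniformly on $\mathcal T'$. By Lemma 3, $\hat\varphi$ and $\hat r$ are consistent in $L^2(\mu)$, and hence in $L^2(\nu)$.

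Hölder balls on an interval have sup-norm entropy $O(\epsilon^{-1/s})$. Since $s>1/2$, their empirical processes are asymptotically equicontinuous uniformly over laws, also after multiplication by a bounded outcome [21, Sections 2.7 and 2.8].

Let $f\in\mathcal T_D$ be a uniform approximant of $\varphi$. The definition of $\hat\varphi$ gives
$$\|\hat\varphi-\varphi\|_\mu^2\le CD^{-2s}+|(\hat\mu-\mu)(\hat\varphi^2-f^2)|+2|(\hat\mu_Y-\mu_Y)(\hat\varphi-f)|.$$
By equicontinuity this is $o_P(n^{-1/2})$, and the same holds for $\hat r$. Identity (A.4) and equicontinuity then give
$$\hat\theta-\theta=(P_n^*-\mathbb E_*)\varphi(U)+P_n^1\{r(U)\varepsilon_{T+1}\}+o_P(n^{-1/2}).$$
Lemma 1 gives $P_n^g(\bar Y-U)=o_P(n^{-1/2})$. Substituting into (1) proves the stated expansion. Its summands are bounded, so the Lindeberg central limit theorem applies.

Finally, the fitted functions are uniformly bounded and equicontinuous, and $\bar Y-U\to0$ in $L^2$. Their consistency and the uniform law of large numbers show that $\hat V$ estimates the total variance consistently. ∎
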